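# The Depth of Induction on Failure: Layers Needed to Learn Constant-Free Definite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induction on Failure generalises *Connected Theories*, which are ground theories arranged in layers, each layer explaining the clause bodies of the one above. With unlimited layers this semantics is known to be complete for definite programs. This paper determines how many layers can be needed to obtain *any* solution of a task, when hypotheses are constant-free definite programs and modes restrict only their predicates. For function-free tasks with $n$ constants and body predicates of arity at most $r$, where $1\le r\le n$, the worst case is exactly $\sum_{j\le r}\binom nj(n-1)^j$. If inequality is available, it is exactly the number of permutations of $n$ points with an increasing subsequence of length $n-r$. If in addition $r\ge2$ and some solution leaves the whole program non-recursive, it is exactly $\lceil 3n/2\rceil-b(n)$, where $b(n)$ counts the ones in the binary expansion of $n$. With one constant, one unary function symbol and predicates of arity at most one, no computable function of the size of the task is a bound.

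**Keywords:** Inductive Logic Programming, Inverse Entailment, Connected Theories, Lower Bounds.

## 1 Introduction

Inductive Logic Programming (ILP) systems based on Inverse Entailment build a ground explanation of an example and then generalise it. In Progol [1] the explanation is one clause. In HAIL [2] it is a *Kernel Set*, a set of clauses whose bodies follow from the background knowledge. The Induction on Failure (IoF) approach of Kimber, Broda and Russo [3] lets body atoms be *secondary examples*, explained by a further layer of clauses, and so on recursively. The result is a Connected Theory.

Theorem 2 of [3] exhibits a hypothesis that is reached with two layers and not with one. Kimber [4] and Toth [5] later showed that every correct definite hypothesis is reached with some number of layers. These results concern individual hypotheses. A learner that misses one hypothesis may find another that fits the same examples, so they do not say how much of the recursion is needed. The following task needs three layers whichever solution is chosen.

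*Example 1.* Hypotheses have no constants, and may have $u_0,u_1,u_2$ in heads and $v_1,v_2$ in bodies.

$$B=\{v_1(a)\leftarrow u_0\}\cup\{v_2(b)\leftarrow u_1(a)\}\cup\{goal\leftarrow u_0,u_1(a),u_2(b)\}$$
$$E_{pos}=\{goal\}\qquad E_{neg}=\{u_1(b),u_2(a)\}$$
$$H=\{u_0\}\cup\{u_1(X)\leftarrow v_1(X)\}\cup\{u_2(X)\leftarrow v_2(X)\}$$

♦

The solution $H$ obtains $u_0$, $u_1(a)$ and $u_2(b)$ in successive layers, and no step can be skipped. A constant-free hypothesis that yields $u_1(a)$ unconditionally also yields $u_1(b)$. One that yields $u_2(b)$ from $v_1(a)$ alone also yields $u_2(a)$. If inequality is available, however, the clause $u_2(X)\leftarrow v_1(Y),X\ne Y$ saves a layer.

This paper calls the least number of layers over all solutions the *depth* of a task, and determines how large it can be. Hypotheses are constant-free throughout, and are otherwise restricted only in their predicates. For function-free tasks the obvious bound is the number of ground atoms, which grows with the number of predicates. Table 1 gives attained bounds that depend only on the number of constants and the arity. It uses the notation

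$$\mathrm{Ham}(n,r)=\sum_{j=0}^{r}\binom nj(n-1)^j ,$$

and writes $\mathrm{Ul}(n,r)$ for the number of permutations of $\{1,\dots,n\}$ with an increasing subsequence of length $n-r$. These are the sizes of balls of radius $r$ in the Hamming and Ulam metrics. A solution $H$ is *hierarchical* if $B\cup H$ has no recursion.

**Table 1.** The greatest depth of a function-free task with $n$ constants whose body predicates, apart from inequality in the second row, have arity at most $r$ ($1\le r\le n$)

| | Solvable tasks | Tasks with a hierarchical solution |
|---|---|---|
| In general | $\mathrm{Ham}(n,r)$ | $n(n+1)/2$ if $r=1$; $(\tfrac12+o(1))\,\mathrm{Ham}(n,r)$ for fixed $r$ |
| With inequality | $\mathrm{Ul}(n,r)$ | $n$ if $r=1$; $\lceil 3n/2\rceil-b(n)$ if $r\ge2$ |

With inequality and arity $n$, for instance, recursion raises the worst case from fewer than $3n/2$ layers to exactly $n!$.

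Section 2 gives the background. Section 3 defines depth and shows that one layer suffices when the background knowledge mentions constants only in ground facts about body predicates. Section 4 proves Table 1. Section 5 shows that depth has no computable bound for monadic programs over the terms of Yamamoto's example [6], and Sect. 6 discusses related work.

## 2 Background

This section fixes notation and recalls the learning task and Connected Theories.

**Notation and Terminology.** Signatures are finite and contain a constant. A *program* is a finite set of definite clauses. For a ground program $T$, the sets of its head atoms and body atoms are $T^+$ and $T^-$. For a program $P$ and a set $S$ of ground atoms, $cl_P(S)$ is the set of ground atoms entailed by $P\cup S$. It is the least superset of $S$ closed under the ground instances of $P$.

A *replacement* $h$ assigns a ground term to every constant. It acts on ground tuples, atoms and clauses by simultaneous substitution. The program $lift(T)$ is obtained from a ground program $T$ by substituting a distinct variable for each constant. It subsumes $T$, and its ground instances are exactly the images of the clauses of $T$ under replacements.

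**Inductive Logic Programming.** Mode declarations are represented by two sets of predicates.

**Definition 1 (Task).** *A* task *consists of a program $B$, finite sets $E_{pos}\neq\emptyset$ and $E_{neg}$ of ground atoms, and sets $M_h$ and $M_b$ of* head *and* body *predicates. No member of $E_{pos}$ is entailed by $B$. A* solution *is a program $H$ without constants, with head predicates in $M_h$ and body predicates in $M_b$, such that $B\cup H$ entails every member of $E_{pos}$ and no member of $E_{neg}$.*

Some restriction on constants is essential to the question. Without it, the ground atoms that a solution contributes to the proofs of $E_{pos}$ would themselves be a solution.

An atom is *visible* if its predicate is in $M_b$, and $vis(S)$ is the set of visible atoms in $S$. Every solution $H$ satisfies

$$cl_H(S)=S\cup cl_H(vis(S)). \tag{1}$$

**Connected Theories.** For definite programs and atomic examples, the definition in [3] reads as follows. Its consistency condition holds automatically.

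**Definition 2 (Connected Theory [3]).** *Let $T_1,\dots,T_\ell$ be ground programs. Their union is an $\ell$-layered* Connected Theory *for $B$ and a ground atom $E$ if (i) $B\cup T_1^+\models E$, (ii) $B\cup T_{i+1}^+\models T_i^-$ for $1\le i<\ell$, and (iii) $B\models T_\ell^-$.*

A Kernel Set is the case $\ell=1$. The variant in [4,5] makes the layers disjoint and lets each use the heads of all deeper layers. These changes do not affect the count. In one direction, replace $T_i$ by $T_i\cup\dots\cup T_\ell$. In the other, keep each clause only in the deepest layer containing it.

## 3 The Depth of a Task

This section defines depth, gives two tools for bounding it, and identifies tasks for which Kernel Sets suffice.

**Definition 3 (Depth).** *The* depth *of a solvable task is the least $\ell$ such that some solution entails an $\ell$-layered Connected Theory for $B$ and each $E\in E_{pos}$.*

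The solutions constructed for the upper bounds below all subsume their Connected Theories. The results therefore also hold with subsumption in place of entailment.

Layers count alternations between the background knowledge and the hypothesis. Given $H$, put

$$D_0=cl_B(\emptyset),\qquad D_{j+1}=cl_B(cl_H(D_j)).$$

These sets increase to the least Herbrand model of $B\cup H$, which will be denoted by $L$.

**Lemma 1 (Alternation).** *For $\ell\geq1$, $H$ entails an $\ell$-layered Connected Theory for $B$ and $E$ if and only if $E\in D_\ell$.*

*Proof.* Suppose $H$ entails such a theory. Then $T_\ell^-\subseteq D_0$. If $T_i^-\subseteq D_{\ell-i}$ then $T_i^+\subseteq cl_H(D_{\ell-i})$, so $cl_B(T_i^+)\subseteq D_{\ell-i+1}$. Downward induction on $i$ gives $E\in D_\ell$.

Conversely, let $G\subseteq D_j$ be finite, with $j\ge1$. There is a finite $\Delta\subseteq cl_H(D_{j-1})$ with $B\cup\Delta\models G$. Each $\alpha\in\Delta$ is the head of a ground clause that is entailed by $H$ and has its body in $D_{j-1}$. Take one such clause for each $\alpha$ to form a layer. Start with $G=\{E\}$ and $j=\ell$, and repeat with the body atoms of the layer just formed. This gives $T_1,\dots,T_\ell$. □

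**Lemma 2 (Replacement).** *Let $P$ be a constant-free program, let $L$ be a set of ground atoms closed under $P$, and let $h$ be a replacement. If $h(S)\subseteq L$ then $h(cl_P(S))\subseteq L$.*

*Proof.* Since $P$ has no constants, $h$ maps ground instances of $P$ to ground instances of $P$. The set $\{\alpha\mid h(\alpha)\in L\}$ is therefore closed under $P$, and it contains $S$. □

**Theorem 1 (One Layer).** *Suppose that every clause of $B$ containing a constant is a visible ground fact. If the task is solvable, its depth is 1.*

*Proof.* Write $B=F\cup P$, where $F$ consists of visible ground facts and $P$ is constant-free. Let $H$ be a solution, so that $L=cl_{P\cup H}(F)$. Choose a finite $\Delta\subseteq L$, with predicates in $M_h$, such that $B\cup\Delta\models E_{pos}$. Then $K=\{\alpha\leftarrow F\mid\alpha\in\Delta\}$ is a one-layered Connected Theory for each positive example.

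If $h(F)\subseteq L$ then $h(\Delta)\subseteq L$, by Lemma 2 applied to $P\cup H$. So $L$ is a model of $B\cup lift(K)$, which consequently entails no negative example. Hence $lift(K)$ is a solution. □

Theorem 1 allows function symbols. It covers Yamamoto's background knowledge $\{even(0)\}\cup\{even(s(X))\leftarrow odd(X)\}$, with $even$ visible. IoF finds the concise clause $odd(s(X))\leftarrow even(X)$ there, but any examples which that clause fits are also fitted by clauses such as $odd(s^3(X))\leftarrow even(X)$. Layers can be necessary only when constants occur outside the visible ground facts.

## 4 Function-Free Tasks

This section proves the bounds in Table 1. The idea is that a layer is useful only if it reduces the set of ways in which a lifted clause body can be matched.

Let the signature have a set $C$ of $n$ constants and no other function symbols, and let $1\le r\le n$. Two classes of tasks are treated together.

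- In $\mathcal C(n,r)$, all body predicates have arity at most $r$. For this class let $\Omega$ be the set of all maps $C\to C$, and let $I=\emptyset$.
- In $\mathcal C^{\ne}(n,r)$, there is a predicate $\ne$ in $M_b\setminus M_h$. The clauses of $B$ defining it are exactly the facts $I=\{a\ne b\mid a,b\in C\text{ distinct}\}$. All other body predicates have arity at most $r$. For this class let $\Omega$ be the set of permutations of $C$.

Predicates outside $M_b$ may have any arity. A solution $H$ is *hierarchical* if the predicates can be ordered so that, in each clause of $B\cup H$, those in the body precede the one in the head.

**Definition 4 (Local Set).** *A* pattern *is a partial map from $C$ to $C$ defined on at most $r$ points. A set $N\subseteq\Omega$ is* local *if every $h\in\Omega\setminus N$ extends a pattern that no member of $N$ extends.*

A *monoid* is a subset of $\Omega$ that contains the identity and is closed under composition. All chains below are strictly decreasing.

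**Lemma 3 (From Tasks to Chains).** *Consider a task in either class.*

*(i) If it is solvable, its depth is at most the number of members of some chain of non-empty local sets.*

*(ii) If it has a hierarchical solution, its depth is at most the number of members of some chain of local monoids.*

*Proof.* Let $H$ be a solution. For $I\subseteq S\subseteq L$ put

$$Hom(S)=\{h:C\to C\mid h(vis(S))\subseteq L\}.$$

This set contains the identity. It lies in $\Omega$, because in the second class $L$ contains no atom $a\ne a$. It is local, because $h(I)=I$ for all $h\in\Omega$ and every other visible atom has at most $r$ constants. Moreover,

$$L\text{ satisfies }lift(\alpha\leftarrow vis(S))\quad\text{if and only if}\quad h(\alpha)\in L\text{ for all }h\in Hom(S). \tag{2}$$

Part (i). Let $S_0=cl_B(\emptyset)$. Given $S_i$, put $N_i=Hom(S_i)$. Let $\Delta_{i+1}$ consist of the ground atoms $\alpha$ with predicate in $M_h$ such that $h(\alpha)\in L$ for all $h\in N_i$. Put $S_{i+1}=cl_B(\Delta_{i+1})$. By induction the $S_i$ and $\Delta_i$ are increasing subsets of $L$, and the $N_i$ decrease.

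Suppose $N_i=N_{i-1}$. Then $\Delta_{i+1}=\Delta_i\subseteq S_i$. By (1) and Lemma 2, $cl_H(S_i)\subseteq S_i\cup\Delta_{i+1}$. So $S_i$ is closed under both $H$ and $B$, and equals $L$.

As $\Omega$ is finite, there is therefore a least $\ell$ with $S_\ell=L$. It satisfies $\ell\ge1$ and $N_0\supsetneq\dots\supsetneq N_{\ell-1}$. The layers

$$T_{\ell-i}=\{\alpha\leftarrow vis(S_i)\mid\alpha\in\Delta_{i+1}\}\qquad(0\le i<\ell)$$

form a Connected Theory $T$ for every positive example. By (2), $L$ satisfies $lift(T)$, so $lift(T)$ is a solution.

Part (ii). Let $H$ be hierarchical. List the predicates as $q_1,\dots,q_m$ in a witnessing order, omitting $\neq$ in the second class. Let $L_k$ consist of $I$ and the atoms of $L$ with predicates among $q_1,\dots,q_k$. Replacements preserve predicates, so $Hom(L_k)$ is the set of maps sending $vis(L_k)$ into itself. It is thus a local monoid.

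Suppose the decreasing sequence $Hom(L_0),\dots,Hom(L_m)$ takes $\ell$ distinct values, first at the indices $0=k_0<\dots<k_{\ell-1}$. Put $k_\ell=m$. For $0\le i<\ell$, let $G_i$ consist of the clauses $\alpha\leftarrow vis(L_{k_i})$ such that

- $\alpha$ has predicate $q_k$ for some $k$ with $k_i<k\le k_{i+1}$, and
- $\alpha$ is the head of a ground instance of $H$ whose body lies in $L$.

The body of that instance lies in $vis(L_{k-1})$, and $Hom(L_{k-1})=Hom(L_{k_i})$. By Lemma 2 and (2), $L$ satisfies $lift(G_i)$.

By induction along the order of predicates, $B$ and the heads of $G_0\cup\dots\cup G_i$ entail $L_{k_{i+1}}$. Also $B\models L_0$. Hence the layers $T_{\ell-i}=G_0\cup\dots\cup G_i$ form a Connected Theory for every positive example, and its lift is a solution. □

The next lemma generalises Example 1.

**Lemma 4 (From Chains to Tasks).** *For $1\le i<\ell$ let $h_i\in\Omega$, let $R_i$ be a relation on $C$ of arity between $1$ and $r$, and let $\bar c_i\in P_i\subseteq R_i$. Suppose that*

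$$h_i(\bar c_i)\notin R_i\ \text{ for all } i,\qquad h_k(P_i)\subseteq R_i\ \text{ for all } i<k. \tag{3}$$

*Then the class contains a task of depth exactly $\ell$ with one positive example. Apart from $\ne$, it has one body predicate for each distinct $R_i$. If $P_i=R_i$ for all $i$, it has a hierarchical solution.*

*Proof.* Take a head predicate and a body predicate for each distinct relation, and write $u_i$ and $v_i$ for those of $R_i$. Take a further nullary head predicate $u_0$, let $\bar c_0$ be the empty tuple, and put $\alpha_i=u_i(\bar c_i)$. Let $B$ consist of $I$ and the clauses

$$\begin{aligned}
v_i(\bar t)&\leftarrow\alpha_{i-1} &&(1\le i<\ell,\ \bar t\in P_i),\\
v_i(\bar t)&\leftarrow goal &&(1\le i<\ell,\ \bar t\in R_i\setminus P_i),\\
goal&\leftarrow\alpha_0,\dots,\alpha_{\ell-1}.
\end{aligned}$$

Let $E_{pos}=\{goal\}$ and $E_{neg}=\{h_i(\alpha_i)\mid 1\le i<\ell\}$.

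Consider $H^*=\{u_0\}\cup\{u_i(\bar X)\leftarrow v_i(\bar X)\mid1\le i<\ell\}$. It makes $u_i$ true only on $R_i$, so it covers no negative example. It gives $\alpha_i\in D_{i+1}$ for each $i$, and so $goal\in D_\ell$. The depth is therefore at most $\ell$. If $P_i=R_i$ for all $i$, then (3) makes the $R_i$ distinct, and the order $\neq,u_0,v_1,u_1,v_2,\dots,goal$ shows that $H^*$ is hierarchical.

Now let $H$ be any solution. Since $goal\in L$ and $goal\notin M_h$, every $\alpha_i$ is in $L$. Hence $v_i(\bar t)\in L$ for all $\bar t\in R_i$. Put

$$W_j=I\cup\{v_i(\bar t)\mid 1\le i\le j,\ \bar t\in P_i\}.$$

For $k>j$, condition (3) gives $h_k(W_j)\subseteq L$, whereas $h_k(\alpha_k)$ is a negative example. By Lemma 2,

$$\alpha_k\notin cl_H(W_j)\qquad(j<k<\ell). \tag{4}$$

It follows by induction that $D_j\subseteq cl_H(W_j)$ for $0\le j<\ell$. Indeed $D_0=W_0$. Suppose the inclusion holds for some $j<\ell-1$. By (4), $cl_H(D_j)$ contains none of $\alpha_{j+1},\dots,\alpha_{\ell-1}$, and it does not contain $goal$. No $\alpha_k$ is a head in $B$, so closing under $B$ adds only members of $W_{j+1}$. This gives the inclusion for $j+1$.

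Finally $goal\notin cl_H(W_{\ell-1})$, so $goal\notin D_{\ell-1}$. By Lemma 1 the depth is at least $\ell$. □

This lower bound uses only that $H$ is constant-free and does not define $goal$. It therefore survives predicate invention, and any change of bias that keeps these two restrictions and admits $H^*$. Since there is only one positive example, a covering loop cannot divide the layers among several seeds.

The count for permutations uses a theorem of Doty [7, Theorem 1]. Let $P(w)$ be the matrix of a permutation $w$ of $\{1,\dots,n\}$. Then the Kronecker powers $P(w)^{\otimes r}$, for those $w$ with an increasing subsequence of length $n-r$, are a basis for the real span of all the $P(w)^{\otimes r}$.

**Theorem 2 (Exact Depth).** *The greatest depth of a solvable task is $\mathrm{Ham}(n,r)$ in $\mathcal C(n,r)$ and $\mathrm{Ul}(n,r)$ in $\mathcal C^{\ne}(n,r)$. Every depth from 1 to the greatest is attained by a task with one positive example.*

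*Proof.* The proof is in two parts. The first bounds chains of local sets by a dimension, and the second constructs tasks that meet the bound.

Part (i). For a pattern $p$, let $\chi_p:\Omega\to\mathbb R$ be the indicator function of the extensions of $p$. Let $V$ be the span of these functions, and let $N_0\supsetneq\dots\supsetneq N_{\ell-1}$ be non-empty local sets.

For $1\le i<\ell$ choose $h_i\in N_{i-1}\setminus N_i$, and a pattern $p_i$ extended by $h_i$ and by no member of $N_i$. Choose $h_\ell\in N_{\ell-1}$ and let $p_\ell$ be empty. Then $\chi_{p_i}(h_i)=1$, and $\chi_{p_i}(h_k)=0$ for $k>i$. The functions $\chi_{p_i}$ are therefore linearly independent, so $\ell\le\dim V$.

Suppose $\Omega$ consists of all maps. The identity

$$\chi_{c\mapsto c}=1-\sum_{d\ne c}\chi_{c\mapsto d}$$

shows that $V$ is spanned by the $\chi_p$ for which $p$ has no fixed point. There are $\mathrm{Ham}(n,r)$ such patterns.

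Suppose $\Omega$ consists of the permutations. Regarded as functions of $w$, the entries of $P(w)^{\otimes r}$ that are not identically zero are the $\chi_p$ for non-empty injective patterns $p$. They span $V$, since $\chi_\emptyset=\sum_d\chi_{c\mapsto d}$. Row rank equals column rank, so Doty's theorem gives $\dim V=\mathrm{Ul}(n,r)$.

Lemma 3(i) now gives both upper bounds.

Part (ii). Order $\Omega$ linearly, beginning with the identity. Call $h$ *leading* if it is the earliest extension in $\Omega$ of some pattern.

If $\Omega$ consists of all maps, order them by the number of points moved, breaking ties arbitrarily. A map that moves at most $r$ points is the earliest extension of its restriction to those points. This gives $\mathrm{Ham}(n,r)$ leading maps.

If $\Omega$ consists of the permutations, identify $C$ with $\{1,\dots,n\}$ and use lexicographic order. A permutation that is increasing on some $n-r$ positions is the earliest extension of its restriction to the other $r$. This gives $\mathrm{Ul}(n,r)$ leading maps.

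Take any $\ell$ leading maps, including the identity, and list them from latest to earliest as $h_1,\dots,h_\ell$. For $i<\ell$, let $\bar c_i$ list the domain of a pattern whose earliest extension is $h_i$. Then $h_k(\bar c_i)\ne h_i(\bar c_i)$ for all $k>i$. Taking $k=\ell$ shows that $\bar c_i\ne h_i(\bar c_i)$.

Let $P_i=\{\bar c_i\}$, and let $R_i$ contain all tuples of the same length except $h_i(\bar c_i)$. Then (3) holds, and Lemma 4 gives a task of depth $\ell$. □

The extremal tasks may use many predicates. The dependence on their number is also determined, up to a constant factor.

**Corollary 1 (Few Predicates).** *Fix $r$, and let $n\ge2r$ and $p\ge1$. In either class, the greatest depth of a solvable task with at most $p$ body predicates, not counting $\ne$ in the second class, is $\Theta(n^r\min(p,n^r))$.*

*Proof.* In the proof of Lemma 3(i), the sets $vis(S_0),\dots,vis(S_{\ell-1})$ contain $I$ and strictly increase. Hence $\ell\le1+pn^r$. Theorem 2 gives the bound $O(n^{2r})$, since $\dim V$ is at most the number of patterns.

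For the lower bound, split $C$ into an ordered set $Y$ of size $\lceil n/2\rceil$ and a set $Z$ of size $\lfloor n/2\rfloor$. Choose $q=\min\bigl(p,\binom{|Z|}{r}\bigr)$ different tuples $\bar z$, each consisting of $r$ distinct members of $Z$.

List, in any order, the pairs $(\bar c,\bar z)$ with $\bar z$ a chosen tuple and $\bar c$ a strictly increasing $r$-tuple from $Y$. To such a pair assign $P=\{\bar c\}$, $R=C^r\setminus\{\bar z\}$, and the permutation $h$ that exchanges $\bar c$ with $\bar z$ entry by entry and fixes everything else.

Then $h(\bar c)\notin R$. If $h(\bar c')=\bar z'$ for a listed pair $(\bar c',\bar z')$, every entry of $\bar c'$ occurs in $\bar c$, so the two pairs coincide. Thus (3) holds, and Lemma 4 gives depth $1+q\binom{|Y|}{r}$ with $q$ body predicates. □

For hierarchical solutions the relevant chains consist of monoids, and with inequality these are groups. Cameron, Solomon and Turull [8] proved that a longest chain of subgroups of the symmetric group on $n$ points has $\lceil3n/2\rceil-b(n)-1$ strict inclusions.

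**Theorem 3 (Hierarchical Solutions).** *Among tasks that have a hierarchical solution, the greatest depth is*

1. *$\lceil3n/2\rceil-b(n)$ in $\mathcal C^{\ne}(n,r)$ for $2\le r\le n$;*
2. *$n$ in $\mathcal C^{\ne}(n,1)$;*
3. *$n(n+1)/2$ in $\mathcal C(n,1)$;*
4. *$(\frac12+o(1))\,\mathrm{Ham}(n,r)$ in $\mathcal C(n,r)$, for fixed $r$ as $n\to\infty$.*

*Proof.* The greatest depth equals the greatest number of members of a chain of local monoids. One direction is Lemma 3(ii). For the other, let $N_0\supsetneq\dots\supsetneq N_{\ell-1}$ be such a chain. Choose $h_i\in N_{i-1}\setminus N_i$, and let $\bar c_i$ list the domain of a pattern extended by $h_i$ and by no member of $N_i$. Put

$$P_i=R_i=\{g(\bar c_i)\mid g\in N_i\}.$$

Then $\bar c_i\in R_i$ and $h_i(\bar c_i)\notin R_i$. For $k>i$ the map $h_k$ lies in $N_i$, and so sends $R_i$ into itself. Lemma 4 therefore applies.

Case 1. A monoid of permutations of a finite set is a group, so [8] gives the upper bound. It remains to find a chain of that length whose members are local.

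The group of permutations preserving each block of a partition of $C$ is local even for $r=1$. Splitting a block makes this group smaller. When a block of size $2k\ge4$ is split into halves, a further group lies strictly in between, consisting of those permutations in the larger group that preserve or exchange the halves. It is local for $r\ge2$, since the extra condition is that pairs in the same half go to pairs in the same half.

First split $C$ into $b(n)$ blocks whose sizes are distinct powers of two, in $b(n)-1$ steps. Then halve each block repeatedly. For $k\geq 2$, a block of size $k$ contributes $t(k)$ steps, where $t(2)=1$ and $t(2k)=2+2t(k)$. Thus $t(k)=3k/2-2$. A block of size 1 contributes none. For both parities of $n$ the total is $\lceil3n/2\rceil-b(n)-1$ steps.

For the remaining cases, associate with a monoid $N$ the preorder on $C^r$ in which $\bar t\to h(\bar t)$ for all $h\in N$. By Definition 4, a chain of local monoids gives a strictly decreasing chain of preorders.

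Case 2. The preorders are the partitions of $C$ into orbits, so a chain has at most $n$ members. Splitting one block at a time attains this.

Case 3. At most $n-1$ steps change the equivalence classes of the preorder. Any other step removes a pair whose reverse is already absent, and so makes two points incomparable from then on. There are at most $\binom n2$ such steps. A chain therefore has at most $n+\binom n2=n(n+1)/2$ members.

To attain this, pass from the full relation to a linear order by splitting off one point at a time, and then delete covering pairs one at a time. Each of these preorders is associated with the local monoid $\{h\mid c\to h(c)\text{ for all }c\}$.

Case 4. Here $\mathrm{Ham}(n,r)=(1+o(1))\,n^{2r}/r!$. As in Case 3, all but at most $n^r$ steps make some pair of tuples incomparable. The preorders are invariant under permuting the $r$ coordinates of both tuples simultaneously, so such a step makes a whole orbit of unordered pairs incomparable.

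A pair whose $2r$ entries are distinct has an orbit of size $r!$, and there are $O(n^{2r-1})$ other pairs. The number of steps is therefore at most $n^{2r}/(2\,r!)+O(n^{2r-1})$.

For the lower bound, fix $z\in C$ and number the $r$-subsets of $C\setminus\{z\}$ as $A_1,\dots,A_m$. List all bijections $A_x\to A_y$ with $x<y$ as $p_1,p_2,\dots$, in non-decreasing order of $y-x$. There are

$$r!\binom m2=\left(\tfrac12+o(1)\right)\frac{n^{2r}}{r!}$$

of them. Let $h_i$ extend $p_i$ by sending all other points to $z$, and let $\bar c_i$ list the domain of $p_i$. Let $P_i=R_i$ consist of $\bar c_i$, the tuples $h_j(\bar c_i)$ for $j>i$, and all $r$-tuples containing $z$.

The tuple $h_i(\bar c_i)$ avoids $z$, differs from $\bar c_i$, and equals $h_j(\bar c_i)$ only if $j=i$. So it is not in $R_i$.

Let $k>i$. The map $h_k$ sends $\bar c_i$, and every tuple containing $z$, into $R_i$. Suppose $j>i$ and $h_k(h_j(\bar c_i))$ avoids $z$. Then $p_j$ has the same domain as $p_i$, and its range is the domain of $p_k$. So $p_k\circ p_j$ is a listed bijection that comes after $p_j$, and $h_k(h_j(\bar c_i))\in R_i$. Thus (3) holds and Lemma 4 applies. □

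For $r=n$ every monoid is local. The greatest depth of a task in $\mathcal C(n,n)$ with a hierarchical solution is then at least $(e^{-2}-o(1))\,n^n$, by the bound of that size on chains of transformation semigroups in [9, Theorem 4.1]. The linear bound in Case 1 therefore needs both inequality and the absence of recursion.

## 5 One Function Symbol

This section considers the terms of Yamamoto's example, built from $0$ and $s$, with predicates of arity at most one. Entailment of ground atoms is decidable for such programs, since it can be expressed in the monadic second-order theory of one successor [10]. Depth nevertheless has no computable bound. The construction forces a solution to commit to a distance, which the background knowledge then uses as the width of a computation.

**Theorem 4 (No Computable Bound).** *No computable function of the size of a task bounds the depth of all solvable tasks over $0$, $s$ and predicates of arity at most one. This holds even for tasks with two head predicates, two body predicates, one positive example and one negative example.*

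*Proof.* Let $Q$ be a deterministic Turing machine with tape cells $1,2,\dots$, started on blank tape at cell 1 and never moving left of it. If $Q$ halts, let $m_Q\ge2$ be the first cell it never visits. A task will be computed from $Q$ which, if $Q$ halts, is solvable and has depth exactly $m_Q$. A computable bound on depth would then bound the space used by halting machines, and so decide the halting problem.

The usual tableau encoding gives a finite alphabet $\Sigma$ and a local update function $f:\Sigma^3\to\Sigma$. The alphabet contains a separator $\#$, a blank $\beta$, a symbol $\sigma$ for the initial state scanning a blank, and an overflow symbol $\omega$. The function $f$ repeats halting configurations. It preserves $\#$ unless the head moves onto it, in which case it gives $\omega$. For $m\ge2$ define a sequence $w^m$ by

$$w_0\dots w_m=\#\,\sigma\,\beta^{m-2}\,\#,\qquad w_{t+m}=f(w_{t-1},w_t,w_{t+1})\quad(t\ge1).$$

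It lists successive configurations on $m-1$ cells, and contains $\omega$ if and only if $Q$ visits cell $m$.

Let $K=|\Sigma|+2$ and identify $\Sigma$ with $\{2,\dots,K-1\}$. Write $\langle i,\tau\rangle$ for $s^{Ki+\tau}(0)$, to be read as position $i$ on track $\tau$. The program $B$ contains $base(0)$ and $base(s^K(X))\leftarrow base(X)$.

In a clause below that mentions $i$, the expression $\langle i+j,\tau\rangle$ stands for $s^{Kj+\tau}(X)$, and $base(X)$ is added to the body. Arguments of $reach$, $mark$ and $below$ lie on track 0, which is not written. The remaining clauses of $B$ are as follows, for all $x,y,z\in\Sigma$.

$$\begin{array}{ll}
\text{(a)} & reach(0)\qquad v\langle i,0\rangle\leftarrow reach(i)\qquad reach(i+1)\leftarrow reach(i),u\langle i,0\rangle\\[4pt]
\text{(b)} & v'\langle0,0\rangle\qquad mark(i+2)\leftarrow reach(i+2),u'\langle i+2,0\rangle\qquad goal\leftarrow mark(i)\\
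& below(i)\leftarrow mark(i+1)\qquad below(i)\leftarrow below(i+1)\\[4pt]
\text{(c)} & v\langle i,1\rangle\leftarrow below(i)\qquad v'\langle i,1\rangle\leftarrow below(i)\qquad bad\leftarrow mark(i),u\langle i,1\rangle\\[4pt]
\text{(d)} & v'\langle0,\#\rangle\leftarrow goal\qquad v'\langle1,\sigma\rangle\leftarrow goal\\
& v'\langle i+2,\beta\rangle\leftarrow below(i+2)\qquad v'\langle i,\#\rangle\leftarrow mark(i)\\[4pt]
\text{(e)} & v\langle i,x\rangle\leftarrow goal\qquad bad\leftarrow v'\langle i,\omega\rangle\\
& v'\langle i+1,f(x,y,z)\rangle\leftarrow goal,u'\langle i,x\rangle,u'\langle i+1,y\rangle,u'\langle i+2,z\rangle
\end{array}$$

Let $M_h=\{u,u'\}$, $M_b=\{v,v'\}$, $E_{pos}=\{goal\}$ and $E_{neg}=\{bad\}$. Assume that $Q$ halts.

Part (i): the depth is at most $m_Q$. With $m=m_Q$, take

$$H=\{u(X)\leftarrow v(X)\}\cup\{u'(s^{Km}(X))\leftarrow v'(X)\}.$$

Then $reach(j)\in D_j$ for all $j$, and $u'\langle m,0\rangle\in D_1$, so $goal\in D_m$.

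In $L$ the only marked position is $m$, and $u$ holds on track 1 exactly at the positions below $m$. For $x\in\Sigma$, the atom $v'\langle t,x\rangle$ holds exactly when $w^m_t=x$. Since $\omega$ does not occur in $w^m$, neither clause for $bad$ applies. So $H$ is a solution.

Part (ii): the depth is at least $m_Q$. Let $H$ be any solution, and let $\ell\geq1$ be least with $goal\in D_\ell$. For some $m\ge2$, the set $D_\ell$ contains $mark(m)$, $reach(m)$ and $u'\langle m,0\rangle$.

For $j<\ell$, the set $D_j$ has no $goal$, $mark$ or $below$ atom. Hence

$$vis(D_j)=\{v'\langle0,0\rangle\}\cup\{v\langle i,0\rangle\mid reach(i)\in D_j\}\qquad(j<\ell). \tag{5}$$

The positions reached in any $D_j$ form an initial segment. Neither $u$ nor $u'$ occurs in a head of $B$. By (1) and induction, every $u$ or $u'$ atom in $D_{j+1}$ therefore lies in $cl_H(vis(D_j))$.

First, $m\ge m_Q$. By (5), $H$ derives $u'\langle m,0\rangle$ from $v'\langle0,0\rangle$ and the atoms $v\langle i,0\rangle$. Suppose $v'\langle t,x\rangle\in L$ with $x\in\Sigma$. The replacement $0\mapsto\langle t,x\rangle$ sends all these premises into $L$, because (e) makes $v$ true throughout track $x$. Lemma 2 gives $u'\langle t+m,x\rangle\in L$.

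By (d), (e) and induction, it follows that $v'\langle t,w^m_t\rangle\in L$ for all $t$. Since $bad\notin L$, the sequence $w^m$ avoids $\omega$. So $m\ge m_Q$.

Secondly, $\ell\ge m$. Suppose $\ell<m$. It will be shown by induction that $reach(j+1)\notin D_j$ for $0\le j\le\ell$. This holds for $j=0$. Suppose it holds for some $j<\ell$ and fails for $j+1$. Then $u\langle j+1,0\rangle\in D_{j+1}$. By (5), $H$ derives this atom from

$$v'\langle0,0\rangle,\ v\langle0,0\rangle,\ \dots,\ v\langle j,0\rangle .$$

The replacement $0\mapsto\langle m-j-1,1\rangle$ sends these premises to positions below $m$ on track 1, where they hold by (c). Lemma 2 gives $u\langle m,1\rangle\in L$, and so $bad\in L$. This is impossible, and the induction is complete.

Thus $reach(\ell+1)\notin D_\ell$, which contradicts $reach(m)\in D_\ell$. Hence $\ell\ge m\ge m_Q$, and Lemma 1 completes the proof. □

## 6 Related Work and Conclusion

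This section compares the results with earlier work and identifies the sources of the methods used.

The closest result is Theorem 2 of Kimber, Broda and Russo [3], which separates the hypotheses derivable from Connected Theories from those derivable from Kernel Sets. Theorem 2 above separates each number of layers from the next by tasks for which every shallower hypothesis fails, and gives the exact point at which this hierarchy ends. Kimber [4, Theorem 4.6] proved completeness of Connected Theory Generalisation for definite programs, and Toth [5] showed that subsumption suffices. Both statements allow any number of layers. Theorem 4 shows that no computable limit can be added to them, even if only one constant-free solution is required. The completeness theorems for CF-Induction [11] and inverse subsumption [12] concern full clausal theories and do not measure layers.

The test (2) is the familiar homomorphism criterion for conjunctive queries [13]. Decreasing chains of solution sets are studied in constraint satisfaction under the name *chain length* [14,15], and bounding the number of constraints by the dimension of a space of low-degree polynomials is a standard technique there [16]. The dimension for permutations is due to Doty [7], and the length of subgroup chains to Cameron, Solomon and Turull [8]. The chain in Case 1 of Theorem 3 follows the usual binary splitting construction for their bound. A factor of one half like that in Case 4 occurs for chains in inverse semigroups [9, Theorem 7.3]. Boundedness of Datalog programs [17] concerns the iterations of a given program over all databases, whereas depth minimises over all hypotheses for a given task.

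To conclude, for constant-free hypotheses the recursion in IoF can be necessary for solving a task at all. In the function-free case its worst-case extent is governed by chains of local sets of maps, and by chains of groups when inequality is available and a hierarchical solution exists. The upper bounds permit long clauses, so further layers may still improve compression. They also assume that modes restrict predicates only. The corresponding bounds under limits on clause length or on input and output arguments are not determined here, nor is the exact value in Case 4 of Theorem 3 for $r\ge2$.

## References

1. Muggleton, S.H.: Inverse Entailment and Progol. New Generat. Comput. 13, 245–286 (1995)
2. Ray, O., Broda, K., Russo, A.: Hybrid Abductive Inductive Learning: A Generalisation of Progol. In: ILP 2003. LNCS, vol. 2835, pp. 311–328. Springer (2003)
3. Kimber, T., Broda, K., Russo, A.: Induction on Failure: Learning Connected Horn Theories. In: LPNMR 2009. LNCS, vol. 5753, pp. 169–181. Springer (2009)
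4. Kimber, T.: Learning Definite and Normal Logic Programs by Induction on Failure. PhD thesis, Imperial College London (2012). Cited as quoted in [5]
5. Toth, D.: Imparo is Complete by Inverse Subsumption. arXiv:1407.3836 (2014)
6. Yamamoto, A.: Which Hypotheses Can Be Found with Inverse Entailment? In: ILP 1997. LNCS, vol. 1297, pp. 296–308. Springer (1997)
7. Doty, S.R.: Doubly Stochastic Matrices and Schur–Weyl Duality for Partition Algebras. arXiv:2109.00107 (2021)
8. Cameron, P.J., Solomon, R., Turull, A.: Chains of Subgroups in Symmetric Groups. J. Algebra 127, 340–352 (1989)
9. Cameron, P.J., Gadouleau, M., Mitchell, J.D., Péresse, Y.: Chains of Subsemigroups. arXiv:1501.06394 (2015)
10. Büchi, J.R.: On a Decision Method in Restricted Second Order Arithmetic. In: Logic, Methodology and Philosophy of Science, pp. 1–11. Stanford University Press (1962)
11. Inoue, K.: Induction as Consequence Finding. Mach. Learn. 55, 109–135 (2004)
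12. Yamamoto, Y., Inoue, K., Iwanuma, K.: Inverse Subsumption for Complete Explanatory Induction. Mach. Learn. 86, 115–139 (2012)
13. Chandra, A.K., Merlin, P.M.: Optimal Implementation of Conjunctive Queries in Relational Data Bases. In: STOC 1977, pp. 77–90. ACM (1977)
14. Lagerkvist, V., Wahlström, M.: Kernelization of Constraint Satisfaction Problems: A Study through Universal Algebra. arXiv:1706.05941 (2017)
15. Brakensiek, J., Guruswami, V.: Redundancy Is All You Need (for CSP Sparsification). arXiv:2411.03451 (2024)
16. Jansen, B.M.P., Pieterse, A.: Optimal Sparsification for Some Binary CSPs Using Low-Degree Polynomials. ACM Trans. Comput. Theory 11(4) (2019)
17. Gaifman, H., Mairson, H., Sagiv, Y., Vardi, M.Y.: Undecidable Optimization Problems for Database Logic Programs. J. ACM 40, 683–713 (1993)
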